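# Learning to Criticize: The Optimal Human Budget for Open-Ended Data Annotation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ACT pipeline of Lin et al., a machine annotates a dataset, a criticizer flags suspicious annotations, and humans review them. The ideal human budget equals the number of machine errors. We determine when this budget can be approached, for arbitrary annotators and for tasks with any number of acceptable answers. A reviewer either approves an annotation or gives an objection, such as a correction or a violated rule. A single parameter of the task, its criticism dimension $d$, governs the answer. Our contributions are as follows. (1) A criticizer can be learned if and only if $d$ is finite, and its optimal error after $n$ random reviews is $d/n$ up to a factor $(\log^* n)^2$. (2) For classification, $d$ is the Natarajan dimension, even with infinitely many labels. Hence there are tasks for which no annotator can be learned, yet the errors of every annotator can be found. (3) On $N$ items, one review order leaves $O(dN/(K+\sqrt{dN}))$ errors in expectation at $K$ reviews beyond the ideal budget, simultaneously for all $K$. This is minimax optimal up to an absolute constant.

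## 1 Introduction

Lin et al. [1] reduce annotation cost by asking one model to criticize the labels of another and sending only suspicious labels to humans. They call the number of machine errors the *ideal* budget, since a perfect criticizer would need exactly that many reviews. Their criticizers fall short of this ideal, and they find that good criticizers tend to be good annotators. They leave open-ended tasks to future work. This leads to our research question: **When can a machine's errors be found at the ideal budget, and does finding them require the ability to annotate?**

Existing theory offers two ways to train a criticizer. One can learn the correct labels and compare them with the machine's, at a cost given by the DS dimension [2, 3, 4]. One can also train a binary classifier on right/wrong verdicts, at a cost given by the graph dimension [5]. When answers are free-form text, either cost can be infinite.

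We show that a criticizer can be learned even when both are infinite. The reason is an asymmetry in review: objections vary, but approval is a single symbol. Our main tool is a counting argument based on this asymmetry. It yields a leave-one-out rule whose number of false alarms is independent of both the sample size and the number of possible objections.

The paper has two parts. The first (Sections 2 and 3) characterizes when a criticizer can be learned. The second (Section 4) turns this into an optimal review order and a guarantee for downstream training. All proofs are in Appendix A.

## 2 Review with Objections: Formulation & Key Evaluation Metrics

**Items and Standards.** Let $\mathcal Z$ be a countable set of *items*, each an input together with its machine annotation. A review returns either $0$, meaning approval, or an element of a countable set $\Sigma$ of *objections*. A *standard* $h$ assigns to each item $z$ a nonempty set $h(z)$ of admissible responses, which is either $\{0\}$ or a subset of $\Sigma$. A *task* is a class $\mathcal H$ of standards. The possible responses to $\mathbf z=(z_1,\dots,z_n)$ form the set
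$$V(\mathbf z)=\bigcup_{h\in\mathcal H}h(z_1)\times\dots\times h(z_n).$$
We write $|v|$ for the number of nonzero coordinates of a vector $v$, and $v_{-i}$ for $v$ without coordinate $i$.

**Definition 2.1 (Criticism Dimension).** *Items $z_1,\dots,z_k$ are shattered if there are objections $e_1,\dots,e_k$ such that*
$$\{0,e_1\}\times\dots\times\{0,e_k\}\subseteq V(z_1,\dots,z_k).$$
*The criticism dimension $d$ of $\mathcal H$ is the supremum of such $k$.*

**Examples.**

- *Classification.* Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and $z=(x,\hat y)$. The reviewer approves if $\hat y=h(x)$ and otherwise returns $h(x)$. Then $d$ is the Natarajan dimension [5]: the largest number of inputs on which $\mathcal H$ contains a product of two-element label sets.
- *Open-ended generation.* A standard accepts many answers to each input. An objection may be any acceptable rewrite, or the location of a false statement.
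- *Rule-based review.* A standard consists of at most $s$ rules, each a decidable set of forbidden items, and an objection states a violated rule. The verdicts alone form a class of infinite VC dimension when $\mathcal Z$ is infinite. Yet $d\le s$, because the objections in a shattered set must be distinct rules of one standard.

**Measure Criticism Quality.** A *record* is an item with its response. A distribution $P$ on records $(z,v)$ is *realizable* if some $h\in\mathcal H$ has $v\in h(z)$ almost surely. This places no restriction on where or how often the machine errs, or on which admissible objection the reviewer chooses. A criticizer $g:\mathcal Z\to\{0,1\}$ flags $z$ when $g(z)=1$. Its error is
$$\operatorname{err}(g)=\underbrace{P(g(z)=1,\ v=0)}_{\text{false alarms}}+\underbrace{P(g(z)=0,\ v\ne0)}_{\text{misses}}.$$
Let $R_n(\mathcal H)$ be the infimum, over randomized learners given $n$ independent records, of the worst expected error over realizable $P$.

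**Human Budget.** A dataset consists of $N$ records consistent with one standard, of which $M$ are machine errors ($v\neq0$). A *pipeline* sees all the items and adaptively reviews distinct records, one at a time. A review is *wasted* if it ends in approval.

**Definition 2.2 (Residual Errors).** *$U(B)$ is the number of machine errors not among the first $B$ reviews.*

With accuracy as the quality measure, the Annotation Quality Gain of [1] is $\mathrm{AQG}(B)=1-U(B)/M$. A perfect criticizer achieves $U(B)=(M-B)_+$.

We assume $d\ge1$ throughout. Logarithms are natural, and $\log^*x$ is the least $k\ge1$ for which the $k$-fold logarithm of $x$ is at most $1$. The letter $C$ denotes absolute constants that may change from line to line.

## 3 What Makes Errors Detectable?

### 3.1 Learning a Criticizer

The basic result concerns guessing one verdict from all the other responses.

> **Proposition 3.1 (Asymmetric Leave-One-Out Rule).** *Let $d<\infty$ and $C_0=2^{23}$. For every $\mathbf z\in\mathcal Z^n$ there is a rule $\phi(i,v_{-i})\in\{0,1\}$ such that every $v\in V(\mathbf z)$ satisfies*
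> $$\#\{i:v_i=0,\ \phi(i,v_{-i})=1\}\le 10d,$$
> $$\#\{i:v_i\ne0,\ \phi(i,v_{-i})=0\}\le C_0\,d\log(e+|v|/d).$$

One application therefore reduces the number of undetected errors exponentially, at a cost of $O(d)$ false alarms. Repeating it on the unflagged items gives the first main theorem.

> **Theorem 3.2 (Characterization of Criticism).** *If $d<\infty$ and $n\ge d$, then*
> $$\frac{d-1}{2e(n+1)}\ \le\ R_n(\mathcal H)\ \le\ \frac{C\,d\,\big(\log^*(n/d)\big)^2}{n}.$$
> *If $d=\infty$, then $R_n(\mathcal H)=1/2$ for every $n$.*

### 3.2 Criticism versus Annotation

For classification, two further dimensions are relevant. The *graph dimension* is the largest $k$ for which there are pairs $(x_i,\hat y_i)_{i\le k}$ on which the indicators $\mathbf 1[h(x_i)=\hat y_i]$ take all $2^k$ patterns. A *pseudo-cube* is a finite nonempty subset of $\mathcal Y^k$ in which every vector has, for each $i$, a neighbor differing from it exactly at $i$. The *DS dimension* is the largest number of inputs on which $\mathcal H$ contains a pseudo-cube.

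> **Corollary 3.3 (Three Kinds of Criticizer).** *Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, and let $y$ denote the correct label. The worst-case expected criticism error can be driven to zero exactly under the following conditions.*

| The learner sees | Necessary and sufficient condition |
|---|---|
| verdicts: $(x,\hat y,\mathbf 1[\hat y\ne y])$ | finite graph dimension |
| human labels: $(x,y)$ | finite DS dimension |
| corrected machine labels: $(x,\hat y,y)$ | finite Natarajan dimension |

The first row is classical. The second is a short consequence of the theorem that $\mathcal H$ is PAC learnable if and only if its DS dimension is finite [3, Theorem A]. The third is the new content.

**Insight 1: Criticism can be possible when annotation is not.** There is a class with Natarajan dimension $1$ and infinite DS dimension [3, Theorem 2]. It may be taken countable by keeping countably many of its pseudo-cubes. No sample size suffices to learn an annotator for this class. Nevertheless, the errors of any given annotator can be detected with error $O((\log^*n)^2/n)$.

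**Insight 2: The advantage comes from seeing mistakes corrected.** A criticizer trained without the annotator's outputs is learnable only when annotation is. This agrees with the correlation that [1] observes for training-free criticizers.

### 3.3 Imperfect Reviewers

The characterization survives when the reviews follow no standard exactly.

> **Proposition 3.4 (Agnostic Criticism).** *Let $d<\infty$ and $n\ge2$. There is a learner such that, for every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
> $$\operatorname{err}(g)\le\beta+C\big(\sqrt{\beta\gamma}+\gamma\big),$$
> *where $\beta=\inf_{h\in\mathcal H}P(v\notin h(z))$ and $\gamma=(d\log^2n+\log(1/\delta))/n$.*

In classification, $\beta$ is the annotation error of the best model in $\mathcal H$. The criticizer matches it even when that model cannot be learned.

## 4 Reaching the Ideal Budget: An Optimal Review Order

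**Problem: Training Consumes the Budget.** Reviews spent on training the criticizer are unavailable for fixing errors. The right amount of training appears to depend on $M$, which is unknown.

**Solution: Count Only Wasted Reviews.** A review that finds an error would have been needed anyway. Since most flagged items are errors or few items are flagged, the flagged region can be sampled heavily with little waste. This removes the $\log^*$ factor.

> **Proposition 4.1 (Training with Bounded Waste).** *Let $d<\infty$, let $P$ be realizable, and suppose unreviewed draws from $P$ are free. For every $K\ge1$, there is a learner that never wastes more than $K$ reviews and has $\mathbb E\operatorname{err}(g)\le Cd/K$.*

**The Pipeline.** For $j=0,1,\dots,\lceil\log_2N\rceil$, run the following phase.

1. *Train.* Apply Proposition 4.1 with $K=2^j$ to the uniform distribution on the dataset, obtaining $g_j$.
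2. *Sweep.* Review the unreviewed records flagged by $g_j$, until none remain or $2^j$ of these reviews have been wasted.

Then review whatever is left. The pipeline uses neither $M$ nor the budget, and it can be stopped at any time.

> **Theorem 4.2 (Optimal Use of the Human Budget).**
>
> *(a) If $d<\infty$, then for every dataset and every $B\le N$ this pipeline satisfies*
> $$\mathbb E\,U(B)\le(M-B)_++\frac{C\,dN}{(B-M)_++\sqrt{dN}}.$$
>
> *(b) For each $d$ there is a task of dimension $d$ with the following property. Let $d\le M\le N/2$, $K\ge0$ and $K+\sqrt{dN}\le N/8$. For every pipeline, even one that knows $M$ and $K$, some dataset with $N$ records and $M$ errors has*
> $$\mathbb E\,U(M+K)\ge\frac1{32}\min\Big\{M,\ \frac{dN}{K+\sqrt{dN}}\Big\}.$$
>
> *(c) If $d=\infty$, then for all $1\le M\le N$, all $B\le N$ and every pipeline, some dataset has $\mathbb E\,\mathrm{AQG}(B)\le B/N$, the value attained by random review.*

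The ideal budget thus leaves $O(\sqrt{dN})$ errors. The 10% buffer studied in [1] leaves $O(d)$ errors, however large the dataset is.

**Downstream Training.** Let $\theta_B$ minimize the average loss over $\mathbb R^p$ after the errors found in $B$ reviews are corrected. Let $\theta_*$ minimize it after all errors are corrected.

> **Corollary 4.3 (Parameter Gap).** *Suppose each example's loss is differentiable and $\mu$-strongly convex, and a correction changes its gradient by at most $G$ in norm. For $0\le K\le N-M$, the pipeline satisfies*
> $$\mathbb E\|\theta_{M+K}-\theta_*\|\le\frac{C\,G}{\mu}\cdot\frac{d}{K+\sqrt{dN}}.$$

At the ideal budget this is the $N^{-1/2}$ gap sought in [1, Theorem 5.2], here without reweighting the loss. The proof in [1] uses unbiasedness, which needs a positive review probability for every item, so it does not cover the thresholding rule.

## 5 Related Works

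**Data Annotation with Human Review.** ACT [1] builds on active inference [6, 7], which reweights reviewed samples to estimate a chosen parameter. Charging only for one outcome of a query is the auditing model of Sabato, Sarwate and Srebro [8]. The work closest to Theorem 4.2 is self-directed apple tasting [9], which establishes the order $\sqrt{dN}$ for a fixed target in a binary class of VC dimension $d$. That corresponds to verdict-only feedback at $B=M$. Theorem 4.2 covers arbitrary objections and all budgets, including tasks whose verdicts have infinite VC dimension.

**Multiclass Learning.** Brukhim et al. [3] showed that the Natarajan dimension does not characterize learnability, and Pabbaraju [4] proved the optimal rate $d_{\mathrm{DS}}/n$. Cohen et al. [10] showed that the Natarajan dimension controls the leading agnostic term, but their bound retains a DS term. None of these bounds is finite for the class in Insight 1. We take leave-one-out prediction from [11], and peeling and compactness from [2, 3]. Proposition 3.4 uses the compression reduction of [12]. Training successive stages on filtered data is familiar from boosting and cascades [13, 14]. The new ingredient is Lemma A.1.

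**Judges and Explanations.** The gap between generation and verification has been measured empirically [15]. Balcan et al. [16] study PAC learning of verifiers for reasoning. Extra feedback during training appears in learning with privileged information [17] and with feature feedback [18]. We know of no earlier characterization of learning from arbitrary one-sided explanations.

## 6 Conclusion

Machine errors can be found at essentially the ideal budget exactly when the criticism dimension is finite. This condition is strictly weaker than the learnability of annotation, and one review order is minimax optimal across budgets.

The main limitation is that the results are information-theoretic. The criticizer is trained for a known class, its constants are large, and we give no efficient implementation. Theorem 4.2 also assumes consistent reviews. We have not determined whether the $\log^*$ factor in Theorem 3.2 can be removed.

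## References

[1] L. Lin et al. ACT as Human: Multimodal large language model data annotation with critical thinking. NeurIPS, 2025.

[2] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.

[3] N. Brukhim, D. Carmon, I. Dinur, S. Moran and A. Yehudayoff. A characterization of multiclass learnability. FOCS, 2022. arXiv:2203.01550.

[4] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

[5] B. K. Natarajan. On learning sets and functions. Machine Learning, 1989.

[6] T. Zrnic and E. Candès. Active statistical inference. ICML, 2024.

[7] K. Gligorić, T. Zrnic, C. Lee, E. Candès and D. Jurafsky. Can unconfident LLM annotations be used for confident conclusions? NAACL, 2025.

[8] S. Sabato, A. Sarwate and N. Srebro. Auditing: Active learning with outcome-dependent query costs. NeurIPS, 2013.

[9] T. Devale, R. Phillips and A. Ramaswami. Self-directed apple tasting. arXiv:2611.06677, 2026.

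[10] A. Cohen et al. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659, 2025.

[11] D. Haussler, N. Littlestone and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. Information and Computation, 1994.

[12] O. David, S. Moran and A. Yehudayoff. Supervised learning through the lens of compression. NeurIPS, 2016.

[13] R. Schapire. The strength of weak learnability. Machine Learning, 1990.

[14] P. Viola and M. Jones. Rapid object detection using a boosted cascade of simple features. CVPR, 2001.

[15] Y. Song et al. Mind the gap: Examining the self-improvement capabilities of large language models. ICLR, 2025.

[16] M.-F. Balcan, A. Blum, Z. Li and D. Sharma. On learning verifiers and implications to chain-of-thought reasoning. arXiv:2505.22650, 2025.

[17] V. Vapnik and A. Vashist. A new learning paradigm: Learning using privileged information. Neural Networks, 2009.

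[18] S. Dasgupta, A. Dey, N. Roberts and S. Sabato. Learning from discriminative feature feedback. NeurIPS, 2018.

[19] N. Sauer. On the density of families of sets. Journal of Combinatorial Theory A, 1972.

## Appendix A: Theoretical Proofs

We use Sauer's lemma [19]: for $r\ge d$, a family of subsets of an $r$-element set with VC dimension at most $d$ has at most $\sum_{i\le d}\binom ri\le(er/d)^d$ members.

### A.1 Proof of Proposition 3.1 – Asymmetric Leave-One-Out Rule

Let $V\subseteq V(\mathbf z)$ and $v\in V$. Coordinate $i$ is *erasable* if $v_i\ne0$ and replacing $v_i$ by $0$ gives a member of $V$. It is *raisable* if $v_i=0$ and replacing $v_i$ by some objection gives a member of $V$.

**Lemma A.1.** *Every finite nonempty $V\subseteq V(\mathbf z)$ contains a vector $v$ with fewer than $10d$ raisable coordinates and at most $C_0\,d\log(e+|v|/d)$ erasable coordinates.*

*Proof.* Choose $v^0\in V$ maximizing $|v^0|$, and let $E$ be its set of nonzero coordinates. Put
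$$\lambda=\log(e+|E|/d),\qquad R=d\,(10+\lceil9\lambda\rceil)\le20d\lambda,\qquad D=2^{16}R.$$

A *move* erases or raises one coordinate while staying in $V$. Let $W_\rho$ be the set of vectors reachable from $v^0$ using at most $\rho$ erasures and any number of raises. The first change to a coordinate of $E$ must be an erasure. Hence each $v\in W_\rho$ differs from $v^0$ on at most $\rho$ coordinates of $E$. Since $|v|\le|E|$, it also has at most $\rho$ nonzero coordinates outside $E$.

We claim that some $v\in W_R$ has fewer than $10d$ raisable coordinates and fewer than $D$ erasable coordinates. Suppose not. Let $\mathcal F(s,\rho)$ be the family of $s$-element sets $A\subseteq E$ on which some member of $W_\rho$ vanishes.

**Step 1: Each set has many extensions.** Let $s<10d$, $\rho<R$ and $A\in\mathcal F(s,\rho)$. Among the members of $W_\rho$ vanishing on $A$, choose $v$ with $|v|$ largest. No coordinate outside $A$ is raisable, since raising it would stay in $W_\rho$ and increase $|v|$.

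So $v$ has fewer than $10d$ raisable coordinates, and by assumption it has at least $D$ erasable ones. At least $D-R$ of these lie in $E$, and none lies in $A$. Each such coordinate $j$ gives $A\cup\{j\}\in\mathcal F(s+1,\rho+1)$.

Starting from the empty set shows that $\mathcal F(9d,9d)$ is nonempty. Now extend each member of $\mathcal F(9d,\rho)$ a total of $d$ times. A given set of size $10d$ arises in at most $(10d)^d$ ways. Thus, for $\rho+d\le R$,
$$|\mathcal F(10d,\rho+d)|\ge\Big(\frac{D-R}{10d}\Big)^d|\mathcal F(9d,\rho)|.\tag{1}$$

**Step 2: Each large set has a short description.** Fix $\rho\le R$. For each $A\in\bigcup_s\mathcal F(s,\rho)$, fix one vector $v^A\in W_\rho$ vanishing on $A$, and put
$$\Delta_A=\{j\in E:v^A_j\ne v^0_j\},\qquad |\Delta_A|\le R.$$
Let $I\in\mathcal F(10d,\rho)$. Then $v^A$ is defined for every $A\subseteq I$. Write $S_A=\Delta_A\cap(I\setminus A)$. We show that $|S_A|\ge d$ for some $A\subseteq I$.

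Otherwise, $S_A$ takes at most $(10e)^d$ values. Fix one value $S$. Every $A$ with $S_A=S$ is a subset of $I\setminus S$. On $I\setminus S$, the vector $v^A$ is zero on $A$ and equals $v^0$ elsewhere. If these sets $A$ shattered $d+1$ coordinates in the VC sense, the corresponding items would be shattered in the sense of Definition 2.1, with objections $v^0_j$. By Sauer's lemma there are therefore at most $(10e)^d$ such sets. Summing over $S$ gives $2^{10d}\le(10e)^{2d}$, which is false because $100e^2<1024$.

Choose $A\subseteq I$ with $|S_A|\ge d$, and a $d$-element subset $S'\subseteq S_A$. Then $I$ is determined by three choices:

- the set $I\setminus S'\in\mathcal F(9d,\rho)$;
- its subset $A$;
- the $d$-element subset $S'$ of $\Delta_A$.

Since $\binom Rd\le(eR/d)^d$,
$$|\mathcal F(10d,\rho)|\le\Big(\frac{512\,eR}{d}\Big)^d|\mathcal F(9d,\rho)|.\tag{2}$$

**Step 3: The families grow too fast.** Combine (1) with (2) applied at $\rho+d$. Since $2^{16}-1>5120e^2$,
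$$|\mathcal F(9d,\rho+d)|\ge\Big(\frac{D-R}{5120\,eR}\Big)^d|\mathcal F(9d,\rho)|\ge e^d\,|\mathcal F(9d,\rho)|.$$
Going from $\rho=9d$ to $\rho=R$ takes more than $9\lambda$ such steps. Hence
$$|\mathcal F(9d,R)|>e^{9d\lambda}\ge\binom{|E|}{9d},$$
a contradiction. This proves the claim.

It remains to bound $D$ in terms of the vector $v$ given by the claim. We have $|E|\le|v|+R$, so $e^\lambda\le e+|v|/d+20\lambda$. If $\lambda\ge6$, then $20\lambda\le e^\lambda/2$, and so $e^\lambda\le2(e+|v|/d)$. In all cases $\lambda\le6\log(e+|v|/d)$. Therefore $D\le2^{16}\cdot120\,d\log(e+|v|/d)$, as required. ∎

*Proof of the proposition.* First let $V\subseteq V(\mathbf z)$ be finite. Remove its vectors one at a time, each time applying Lemma A.1 to the remaining set. Define $\phi(i,w)=\mathbf 1[u_i\ne0]$, where $u$ is the last removed vector with $u_{-i}=w$. If there is no such vector, set $\phi(i,w)=0$.

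Suppose $\phi$ errs on $v\in V$ at coordinate $i$. Then the corresponding $u$ was still present when $v$ was removed, and exactly one of $u_i,v_i$ is zero. At that time, $i$ was raisable for $v$ if the error is a false alarm, and erasable if it is a miss. The lemma gives both bounds.

For the whole of $V(\mathbf z)$, note that the requirement for each $v$ involves only $n$ binary values of $\phi$. Every finite collection of these requirements can be met. By compactness of a product of two-point spaces, all can be met at once. ∎

### A.2 Proof of Theorem 3.2 – Characterization of Criticism

**A single stage.** Fix a rule from Proposition 3.1 for every finite sequence of items. A *stage of size $m$ on $Q$*, for a real $m>0$ and a region $Q\subseteq\mathcal Z$, works as follows.

Draw $k=\lfloor m\rfloor$ records and review those whose items lie in $Q$. Draw a position $\tau$ uniformly from $\{1,\dots,k+1\}$. To judge an item $z\in Q$, insert it into the sample at position $\tau$, discard the items outside $Q$, and apply the rule for the resulting sequence at the coordinate of $z$. Items outside $Q$ are not flagged.

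For an independent test record, the $k+1$ records are i.i.d. and independent of $\tau$. Let $\eta_Q=P(z\in Q,v\ne0)$. Averaging Proposition 3.1 over $\tau$ and applying Jensen's inequality gives
$$\mathbb E[\text{false alarms in }Q]\le\frac{10d}{m},\qquad \mathbb E[\text{misses in }Q]\le\frac{C_0d}{m}\log\Big(e+\frac{m\eta_Q}{d}\Big),\tag{3}$$
where both quantities are probabilities under $P$. We replaced $k+1$ by $m\le k+1$, which is valid because both bounds decrease in $m$.

**A cascade.** Take sizes $m_1,\dots,m_L$ with $m_j\le2m_{j-1}$, and put $Q_0=\mathcal Z$. Run a stage of size $m_j$ on $Q_{j-1}$ with fresh draws, and let $Q_j\subseteq Q_{j-1}$ be the part it leaves unflagged. The cascade flags $\mathcal Z\setminus Q_L$.

Put $u_0=m_1/d$ and $u_j=m_j\,\mathbb E[\eta_{Q_j}]/d$ for $j\ge1$. By (3) and Jensen's inequality,
$$u_j\le\psi(u_{j-1}),\qquad\text{where }\psi(u)=C_0\log(e+2u).$$
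The function $\psi$ is increasing, and there is an absolute constant $C_1\ge1$ with $\psi(\psi(u))\le\max\{C_1,\log u\}$ for all $u>0$. Hence $u_L\le\max\{C_1,\psi(C_1)\}$ whenever $L\ge2\log^*(m_1/d)$. For such $L$, the cascade satisfies
$$\mathbb E[\text{false alarms}]\le\sum_{j=1}^L\frac{10d}{m_j},\qquad\mathbb E[\text{misses}]\le\frac{Cd}{m_L}.\tag{4}$$
Taking $L=2\log^*(n/d)$ and $m_j=n/L$ proves the upper bound.

**Lower bounds.** Take $d$ shattered items and choose their responses uniformly from the cube in Definition 2.1. Give mass $1/(n+1)$ to each of $d-1$ items and the remaining mass to the last. Each of the $d-1$ items is absent from the sample with probability at least $1/e$. Its verdict is then an independent fair bit, so the expected error is at least $(d-1)/(2e(n+1))$.

If $d=\infty$, the uniform distribution on $k$ shattered items similarly gives error at least $(1-n/k)/2$ for every $k$. Random guessing achieves $1/2$. ∎

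### A.3 Proof of Corollary 3.3 – Three Kinds of Criticizer

The third row is Theorem 3.2. The first row is the same theorem with all objections merged into one, which makes $d$ the graph dimension.

For the second row, suppose first that the DS dimension is finite. Learn a predictor $\hat h$ by [3], and flag $(x,\hat y)$ when $\hat y\ne\hat h(x)$. This errs only when $\hat h(x)\ne y$.

Now suppose the DS dimension is infinite. Given $n$, take a pseudo-cube on $k\ge2n$ inputs, with the uniform input distribution. Choose the target $h$ uniformly from the pseudo-cube. Let one annotator be $f_0=h$. Let another, $f_1$, label each $x_i$ as a uniformly chosen $i$-neighbor of $h$ does. Then $f_0$ is always right and $f_1$ is always wrong.

With probability at least $1/2$, the test input $x_i$ is absent from the sample. Condition on this event, on $i$, on the sample, and on $h$ outside $x_i$. Both $f_0(x_i)$ and $f_1(x_i)$ are then uniform on the same set of labels. The probabilities of flagging the first and accepting the second therefore sum to $1$. So some fixed target and annotator give expected error at least $1/4$. ∎

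### A.4 Proof of Proposition 3.4 – Agnostic Criticism

We may assume that $\gamma$ is below a small absolute constant. By (3), a stage on $\mathcal Z$ of some integer size $n_0\le Cd$ has expected error at most $1/4$ on every realizable distribution. Its output is described by $n_0$ records and an insertion position.

Let $T=\lceil8\log(2n)\rceil$. Consider all majority votes of $T$ criticizers described in this way using sample indices, and output one with the smallest empirical error. There are at most $\exp(Cd\log^2n)$ such descriptions. Each uses at most $n_0T\le n/2$ records.

Fix $h$ with $P(v\notin h(z))\le\beta+\gamma$, and let $S$ be the part of the sample consistent with $h$. Every distribution on $S$ is realizable. By the minimax theorem, some distribution over stage descriptions errs with probability at most $1/4$ on each record of $S$. By Hoeffding's inequality, a majority of $T$ independent draws errs on a given record with probability at most $e^{-T/8}\le1/(2n)$. So some candidate vote is correct on all of $S$.

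By Bernstein's inequality for the sample fraction outside $S$, the selected vote has empirical error $\hat e\le\beta+C(\sqrt{\beta\gamma}+\gamma)$ with probability at least $1-\delta/2$.

Each fixed description yields a criticizer independent of the records it does not use. Bernstein's inequality on those records and a union bound give $\operatorname{err}(g)\le\hat e+C(\sqrt{\hat e\gamma}+\gamma)$ with probability at least $1-\delta/2$. Combining the two bounds proves the claim. ∎

### A.5 Proof of Proposition 4.1 – Training with Bounded Waste

Put $x=K/d$. If $x$ is below a large absolute constant, any criticizer suffices. Otherwise use the following steps, each with fresh draws.

**Step 1.** Run the cascade with $L=2\log^*x$ and $m_j=2^{j-L}K/6$. It makes at most $K/3$ reviews. Let $F$ be its flagged region. By (4),
$$\mathbb E\,P(z\notin F,\ v\ne0)\le\frac Cx,\qquad \mathbb E\,P(z\in F,\ v=0)\le\frac{60\cdot2^L}{x}\le\frac C{\sqrt x}.$$

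**Step 2.** Run a stage of size $m=K\log x$ on $F$, and call its output $g$. By (3), its expected error inside $F$ is at most $Cd\log(e+m/d)/m\le C/x$. It flags nothing outside $F$, so $\mathbb E\operatorname{err}(g)\le C/x$.

The expected waste of this step is at most $Cm/\sqrt x$. Abort the step as soon as $\lfloor K/3\rfloor$ of its reviews have been wasted. By Markov's inequality, this happens with probability at most $C\log x/\sqrt x$. If it does not happen, return $g$.

**Step 3.** After an abort, return the output of a stage of size $K/3$ on $\mathcal Z$. By (3), its conditional expected error is at most $C\log x/x$.

The total waste is at most $K$. Comparing with the uninterrupted version of Step 2, the expected error is at most
$$\frac Cx+\frac{C\log x}{\sqrt x}\cdot\frac{\log x}{x}\le\frac {C}{x}.\qquad∎$$

### A.6 Proof of Theorem 4.2 – Optimal Use of the Human Budget

For $B=M+K$ with $K\ge0$, write $U=U(B)$. The first $B$ reviews find $M-U$ errors, so the number wasted is
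$$W=K+U.\tag{5}$$

**(a)** For the analysis, run the pipeline to the end. When training draws a record that has already been reviewed, reuse its response but count it toward the training procedure's own limit. This leaves the distribution of $g_j$ unchanged and can only reduce the actual waste.

Let $X_j$ be the number of records on which $g_j$ errs. By Proposition 4.1, $\mathbb EX_j\le CdN/2^j$. Phases $0,\dots,j$ together waste fewer than $4\cdot2^j$ reviews.

Suppose $W\ge4$, and choose $j$ with $4\cdot2^j\le W<8\cdot2^j$. This phase exists because $W\le N$, and it ends within the first $B$ reviews. If its sweep exhausted the flagged records, then $U\le X_j$. Otherwise the sweep met $2^j$ false alarms, so $U\le W<8X_j$. In both cases $U\le8X_j$.

Let $\Lambda=\max\{K,4\sqrt{dN}\}$. If $W<\Lambda$, then (5) forces $\Lambda=4\sqrt{dN}$, and so $U<\Lambda=16dN/\Lambda$. If $W\ge\Lambda$, the index $j$ above satisfies $2^j>\Lambda/8$. Hence
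$$\mathbb EU\le\frac{16dN}{\Lambda}+8\sum_{j:\,2^j>\Lambda/8}\mathbb EX_j\le\frac{CdN}{K+\sqrt{dN}}.$$
For $B<M$, use $U(B)\le M-B+U(M)$.

**(b)** Let $\mathcal Z=\mathbb N\cup\{\mathrm{good},\mathrm{bad}\}$, with a single objection. The standards approve $\mathrm{good}$, reject $\mathrm{bad}$, and reject any set of at most $d$ integers. The dimension is $d$. Put
$$\Gamma=K+\sqrt{dN},\qquad s=\Big\lfloor\min\Big\{\frac Md,\frac N{8\Gamma}\Big\}\Big\rfloor\ge1,\qquad q=2(K+d+ds).$$
Since $d\le ds\le\sqrt{dN}/8$, we have $q\le2\Gamma$ and $qs\le N/4$.

The dataset contains $s$ copies of each of $1,\dots,q$ and $M-ds$ copies of $\mathrm{bad}$, and is filled up with copies of $\mathrm{good}$. The rejected integers form a uniformly random $d$-element subset $T$ of $\{1,\dots,q\}$. There are exactly $M$ errors.

Continue the given pipeline until everything is reviewed, and let $J$ be the first $q/2$ distinct integers it examines. By symmetry, each newly examined integer lies in $T$ with unconditional probability $d/q$. Thus $\mathbb E|T\setminus J|=d/2$.

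If the first $B$ reviews examine at most $q/2$ distinct integers, then $U\ge s|T\setminus J|$. Otherwise $W\ge q/2-d=K+ds$, and (5) gives $U\ge ds\ge s|T\setminus J|$. Therefore
$$\mathbb EU\ge\frac{ds}2\ge\frac1{32}\min\Big\{M,\frac{dN}{\Gamma}\Big\}.$$
Some fixed $T$ attains this bound.

**(c)** Take $N$ shattered items, with their fixed objections, and reject a uniformly random set of $M$ of them. Each new review finds an error with unconditional probability $M/N$. The average of $\mathrm{AQG}(B)$ over these datasets is therefore $B/N$. ∎

### A.7 Proof of Corollary 4.3 – Parameter Gap

Let $\mathcal L_B$ and $\mathcal L_*$ be the two average losses. They differ in at most $U(B)$ terms, and $\nabla\mathcal L_*(\theta_*)=0$. Strong convexity of $\mathcal L_B$ gives
$$\mu\|\theta_B-\theta_*\|\le\|\nabla\mathcal L_B(\theta_*)-\nabla\mathcal L_*(\theta_*)\|\le\frac{G\,U(B)}N.$$
Take expectations and apply Theorem 4.2(a). ∎
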